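# A Skewness Barrier for Generalized Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Elliptical slice sampling mixes almost independently of dimension when its reference distribution equals a Gaussian target. Adaptive versions try to reach this regime on other targets by learning the reference. We ask how much the best reference can deliver. Suppose that quadratic and cubic polynomials of the standardized target obey dimension-free variance bounds, as they do under a dimension-free Poincaré inequality. We prove that the mixing time of every generalized elliptical slice kernel is then at least a constant times Mardia's multivariate skewness, whatever the center, scale matrix and tails of the reference.

We use this bound to analyze generalized ReLU regression, a non-differentiable benchmark of Marco and Tokdar (2026). Take $D$ standard Gaussian covariates, a true coefficient of unit norm, and a sample size $N\ge D^2\log^3D$ that is polynomial in $D$. In probability, the best warm-start mixing time is of order $1+\sqrt{D^3/N}$, up to a factor logarithmic in this quantity. In this setting, a dimension-free kernel exists exactly when $N$ is at least of order $D^3$.

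## 1 Introduction

Gradient-free Markov chain Monte Carlo methods differ sharply in how they scale with the dimension $P$. An optimally scaled random walk needs order $P$ iterations on product targets (Roberts et al., 1997). Elliptical slice sampling (ESS, Murray et al., 2010) and its generalization (Nishihara et al., 2014) move along random ellipses drawn from a reference distribution, and can be far faster. Marco and Tokdar (2026) prove $O(\log P)$ mixing when a Gaussian reference equals the target, and a lower bound of order $\sqrt P/\log^2P$ when its variance is inflated. Their adaptive generalized elliptical slice sampler (AGESS) learns the reference in order to pass from the second regime to the first. Schär et al. (2024) pursue the same aim with learned affine maps.

Fast mixing has also been observed on a non-Gaussian target with rotational symmetry (Natarovskii et al., 2021). For the related Gibbsian polar slice sampler (Schär et al., 2023), a dimension-independent spectral gap was recently proved on classes of such targets (arXiv:2612.33243).

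Adaptation can find a fast kernel only if the family contains one. Does it, once the target is no longer elliptically contoured? Marco and Tokdar study this question by simulation, using a regression model with a ReLU link. Existing lower bounds do not settle it. Their own bound concerns a badly chosen reference. The bounds of Lee et al. (2021) and Brown and Jones (2022) concern accept-reject samplers, and those of Brown and Rosenthal (2024) concern subgeometric rates. We know of no earlier bound on dimension dependence that holds for all elliptical references at once.

We give two answers. (1) **A barrier for every reference.** Under variance bounds that involve only the first six moments of the target, its skewness limits the jump distance, spectral gap, mixing time and multivariate effective sample size of every AGESS kernel (Section 2). (2) **A sharp threshold in ReLU regression.** With Gaussian design, a unit-norm true coefficient and polynomially large $N\ge D^2\log^3D$, the kinks of the likelihood force a slowdown of order $\sqrt{D^3/N}$ whenever this quantity diverges. From a warm start, the moment-matched Gaussian reference attains this limit up to a logarithm (Section 3). Section 4 discusses related work and limitations. All proofs are in the Supplementary Materials.

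## 2 Mixing Times on Skewed Targets

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for that of a matrix or tensor. For a symmetric 3-tensor $B$ and a matrix $A$, put $B(A,u)=\sum B_{ijk}A_{ij}u_k$.

Let the target $\mu$ have a density on $\mathbb R^P$, finite sixth moments, mean $m$ and covariance $\Omega$. For $X\sim\mu$, put $\bar X=\Omega^{-1/2}(X-m)$. The *multivariate skewness* of Mardia (1970) is
$$s(\mu)=\|E\bar X^{\otimes3}\|^2 .$$
It is affine invariant and vanishes for elliptical distributions.

**Assumption 1 (Low-Degree Variances).** There is $K\ge1$ such that, for all symmetric matrices $A$ and symmetric 3-tensors $B$,
$$\operatorname{var}\{A(\bar X,\bar X)\}\le K\|A\|^2,\qquad \operatorname{var}\{B(\bar X,\bar X,\bar X)-3B(I,\bar X)\}\le K^2\|B\|^2 .$$

If $\bar X$ has Poincaré constant $C_P$, one can take $K=6C_P$; see (S1). For log-concave targets with $P\ge2$, Klartag (2023) shows that $C_P\le C\log P$.

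We next recall the AGESS kernel, for a target with positive continuous density. Fix an elliptical law for $(X,Z)$ with center $(m_0,m_0)$ and scale matrix $I_2\otimes\Sigma$. Its $X$-marginal is the *reference*, whose density we take to be positive and continuous. Gaussian and Pearson type VII references are examples. Let $L$ be the ratio of the target density to the reference density. From $x$, draw $Z$ given $X=x$ and a threshold $y\sim\mathcal U(0,L(x))$, and set
$$x_\theta=m_0+(x-m_0)\cos\theta+(Z-m_0)\sin\theta .$$
The *slice* is $\{\theta:L(x_\theta)>y\}$. Angles are drawn uniformly from a bracket, initially the whole circle, until one falls in the slice. Each rejected angle cuts the bracket, and the part containing $0$ is kept.

Our lower bound uses only one feature of this procedure. Call a $\mu$-invariant kernel *planar* if, for some fixed $m_0$ and positive definite $\Sigma$, it draws $V\sim\mathcal N(0,\Sigma)$ independently of the current state $x$ and then moves, by any rule, to a point of
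$$m_0+\operatorname{span}(x-m_0,V).$$
AGESS kernels are planar because $x$ affects the length of $Z-m_0$ but not its direction. They are also reversible (Lemma 1). Random walk Metropolis with Gaussian increments, preconditioned Crank–Nicolson, hit-and-run and Gibbsian polar slice sampling are planar too.

For a stationary step $(X,X')$ of a kernel $H$, define the normalized jump distance
$$J(H)=\frac1{2P}E|\Omega^{-1/2}(X'-X)|^2\in[0,2].$$
Independent sampling has $J=1$. Let $t_{\rm mix}(H)$ be the least $n$ such that $\|\mu_0H^n-\mu\|_{TV}\le1/8$ for every initial law $\mu_0\le2\mu$. A lower bound on this warm-start mixing time cannot be attributed to poor initialization.

**Theorem 1 (Skewness Barrier).** Under Assumption 1, every planar kernel satisfies
$$J(H)\le \frac{CK^2}{s(\mu)} .$$

The mechanism is as follows. A long planar move shrinks the current state and adds Gaussian noise. Shrinking reduces the third moments, and no choice of coefficients lets the noise restore them. Stationarity therefore forces most moves to be short.

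The bound transfers to the usual measures of efficiency. These include the multivariate effective sample size per iteration, $(\det\Omega/\det\Gamma)^{1/P}$, where $\Gamma$ is the asymptotic covariance of the sample mean (Vats et al., 2019).

**Corollary 1 (Mixing and Effective Sample Size).** Under Assumption 1, every reversible planar kernel has spectral gap at most $CK^2/s(\mu)$ and
$$t_{\rm mix}(H)\ge c\,s(\mu)/K^2 .$$
Every AGESS kernel with finite $\Gamma$ has multivariate effective sample size per iteration at most $CK^2/s(\mu)$.

For a converse, let $H_\star$ be the ESS kernel with the moment-matched reference $\mathcal N(m,\Omega)$. Let $e^\rho$ be the density of $\bar X$ with respect to $\gamma=\mathcal N(0,I)$, and put $\mathcal I(\mu)=E|\nabla\rho(\bar X)|^2$.

**Proposition 1 (Moment Matching).** Suppose that $\mu$ has a positive, locally Lipschitz density and satisfies Assumption 1, and that $P\ge CK$. Then $J(H_\star)\ge c/\{1+\mathcal I(\mu)\}$.

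For example, take the product density $\prod_j\exp(x_j-e^{x_j})$, a posterior for $P$ Poisson log-rates. Its Poincaré constant is bounded, and both $s$ and $\mathcal I$ are positive multiples of $P$. The best jump distance is thus of order $1/P$, so Theorem 1 is sharp for bounded $K$. On this smooth log-concave target, every AGESS kernel needs at least $cP$ iterations to mix.

The implementation of Marco and Tokdar also performs a sweep of $P$ coordinate updates with some probability $\epsilon_B$. Such a mixture has $J\le2\epsilon_B+CK^2/s$ and uses at least $\max(1,\epsilon_BP)$ density evaluations on average. Since $s\le KP$ by (S2), its jump distance *per evaluation* is still at most $CK^2/s$.

## 3 Case Study: Generalized ReLU Regression

Consider the model in Section 4.1 of Marco and Tokdar (2026):
$$Y_i\sim\text{Bernoulli}\{\Phi((x_i^\top\beta)_+)\},\qquad \Phi(t)=\frac{e^t}{1+e^t},\qquad \beta\sim\mathcal N(0,I_D),$$
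for $i=1,\dots,N$. The target $\mu$ is the posterior of $\beta$, so $P=D$. In general it is neither differentiable nor log-concave.

**Assumption 2 (Design and Sample Size).** The $x_i$ are independent $\mathcal N(0,I_D)$ vectors, and the responses follow the model with a coefficient $\beta^*$ of norm one. Moreover, $D^2\log^3D\le N\le D^q$ for a fixed $q$, and $D$ is sufficiently large in terms of $q$.

Put
$$\delta=\sqrt{D/N},\qquad \Lambda=D\delta=\sqrt{D^3/N}.$$
The scale $\Lambda$ has a simple interpretation. The posterior has radius of order $\delta$, so about $N\delta$ observations have their kink inside its bulk. Each adds to the log-likelihood a non-quadratic term of size $\delta$ and nearly random sign. The squared sizes sum to $N\delta^3=\Lambda$. The next result shows that a fixed fraction of this total appears as skewness, which no affine change of variables can remove.

**Proposition 2 (Shape of the Posterior).** Suppose Assumption 2 holds. With probability at least $1-Ce^{-D}$ over the data, $\mu$ satisfies Assumption 1 with $K\le C$, and $\mathcal I(\mu)\le C\Lambda$. With probability at least $1-C/\Lambda$, we have $s(\mu)\ge c\Lambda$.

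**Theorem 2 (Optimal Efficiency).** Suppose Assumption 2 holds.

(a) With probability at least $1-C/\Lambda$, all reversible planar kernels simultaneously satisfy
$$J(H)\le C/\Lambda,\qquad t_{\rm mix}(H)\ge c\Lambda .$$
On the same event, all AGESS kernels with finite $\Gamma$ have multivariate effective sample size per iteration at most $C/\Lambda$.

(b) With probability at least $1-Ce^{-D}$,
$$J(H_\star)\ge \frac{c}{1+\Lambda},\qquad t_{\rm mix}(H_\star)\le C(1+\Lambda)\log(2+\Lambda).$$

In (a), the reference may depend on the data and on $\beta^*$ in any way. Along any sequence satisfying Assumption 2, the best AGESS mixing time is therefore bounded in probability if and only if $D^3/N$ is bounded. At the lower end of the range, every reference needs at least of order $\sqrt D/\log^{3/2}D$ iterations. By contrast, the posterior of ordinary logistic regression with Gaussian design is already asymptotically Gaussian when $N\gg D^2$ (Katsevich, 2023).

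Marco and Tokdar use $N=1000$ and $D=2,10,50$, for which $1/(1+\Lambda)$ is about $0.92$, $0.50$ and $0.08$. They report mean effective sample sizes per iteration of about $0.75$, $0.51$ and $0.06$. This agreement is only suggestive, since their simulations fall outside Assumption 2 and include coordinate sweeps.

## 4 Discussion

Learning an elliptical reference can correct a mismatch in location and scale. Under Assumption 1, a cost proportional to the skewness remains after any such correction. This also limits how far the dimension-free results for rotationally invariant targets can be stable under perturbation, a question raised for the polar sampler in arXiv:2612.33243.

Conditions of the form $N\gg D^3$ are familiar elsewhere. Up to logarithms, they are sufficient in non-smooth M-estimation (He and Shao, 2000), and our bound on $\mathcal I(\mu)$ is a remainder estimate of that kind. Panov and Spokoiny (2013) give a Poisson example in which $D^3/N$ is critical for posterior concentration around the maximum likelihood estimator. Belloni and Chernozhukov (2009) and Tang and Yang (2022) derive mixing upper bounds for nearly Gaussian non-smooth posteriors. The failure of one Gaussian approximation leaves open that another reference works well. Theorem 2(a) excludes this possibility.

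Our results have several limits. They bound each kernel that adaptation can select, and do not describe the transient law of the adaptive process. Theorem 1 says nothing about centrally symmetric targets, and does not cover ellipses bent by a nonlinear map. Theorem 2(b) gives no matching bound for the spectral gap or the effective sample size. Finally, we do not treat $N<D^2\log^3D$.

# Supplementary Materials

## S1 Review of Standard Inequalities

**(F1)** Suppose that a law $\nu$ on a convex set has density within constant factors of a multiple of $e^{-W}$, where $\nabla^2W\succeq cI$. Then $\operatorname{var}_\nu f\le CE_\nu|\nabla f|^2$. Also, every measurable partition satisfies
$$\nu(A_3)\ge c\operatorname{dist}(A_1,A_2)\,\nu(A_1)\nu(A_2).$$
See Brascamp and Lieb (1976) and Cousins and Vempala (2014). Both inequalities survive bounded changes of density, as in Holley and Stroock (1987).

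**(F2)** *Bernstein's inequality.* If $Q_1,\dots,Q_N$ are independent and $E|Q_i|^j\le j!\,vb^{j-2}$ for all $j\ge2$, then $|\sum(Q_i-EQ_i)|\le C(\sqrt{Nvt}+bt)$ with probability at least $1-2e^{-t}$.

**(F3)** *The Efron–Stein inequality.* If $f$ is a square-integrable function of independent variables and $f^{(i)}$ is obtained by resampling the $i$th, then $\operatorname{var}f\le\sum_iE(f-f^{(i)})_+^2$. For (F2) and (F3), see Boucheron et al. (2013).

**(F4)** Suppose that a lazy reversible kernel satisfies $\int_AH(x,A^c)\,d\mu\ge\phi\mu(A)$ whenever $a<\mu(A)\le1/2$. Then $\|\mu_0H^n-\mu\|_{TV}\le2a+2(1-\phi^2/2)^n$ for all $\mu_0\le2\mu$ (Lovász and Simonovits, 1993).

Finally, let $X$ be centered, with covariance $\Omega$ and Poincaré constant $C_P$. Applying the Poincaré inequality in degrees one, two and three gives $\Omega\preceq C_PI$ and
$$\begin{aligned}
\operatorname{var}A(X,X)&\le4C_P\|\Omega\|_{\rm op}\|A\|^2,\\
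\operatorname{var}\{B(X,X,X)-3B(\Omega,X)\}&\le9C_P\sum_k\operatorname{var}B(X,X,e_k)\le36C_P^2\|\Omega\|_{\rm op}\|B\|^2 .
\end{aligned}\tag{S1}$$

## S2 Properties of the Shrinkage Algorithm

The following lemma restates the argument behind reversibility and positivity in Hasenpflug et al. (2025). Marco and Tokdar (2026, Theorem 1) extended the reversibility proof to Pearson type VII references.

**Lemma 1.** In a stationary AGESS step, condition on the ellipse, the threshold and the sequence of brackets. The old and new angles are then independent and uniform on the part of the slice inside the last bracket. That part is a union of connected components of the slice. In particular, the kernel is reversible and positive semidefinite.

*Proof.* The density of $(X,Z,y)$ is proportional to the joint elliptical density times $\mathbf 1\{0<y<L(x)\}$. The first factor is invariant under rotations of the pair $(x-m_0,z-m_0)$. Given the orbit of this pair and $y$, the old angle is therefore uniform on the slice. Here angles are measured from a point determined by the orbit.

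The slice is open, so the loop terminates almost surely (Hasenpflug et al., 2025, Lemma 2.7). The density of a given sequence of brackets, followed by an acceptance, depends on the old and new angles only through the requirement that both lie in the slice and in the last bracket. This gives the conditional law. The endpoints of a bracket are rejected angles, so they split no component of the slice. The last assertion holds because $X$ and $X'$ are conditionally independent and identically distributed. ∎

## S3 Proof of Theorems and Propositions

### S3.1 Theorem 1

Planarity is affine invariant, so take $m=0$ and $\Omega=I$. Let $T=EX^{\otimes3}$ and $s=\|T\|^2$. Since $T(A,u)=\operatorname{cov}\{A(X,X),u^\top X\}$, Assumption 1 gives
$$|T(A,u)|\le\sqrt K\|A\||u|,\qquad \|T(\cdot,\cdot,u)\|^2\le K|u|^2,\qquad s\le KP. \tag{S2}$$
As $J\le2$, we may assume that $\varepsilon=K^2/s$ is below a small absolute constant. Put $r=\lfloor s/(12K)\rfloor$ and $p=P-1$. Then $1\le r\le P/12$ and $K/p\le K/r\le C\varepsilon$.

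**Step 1: A cubic statistic suited to the reference.** Project onto a hyperplane through the origin that is orthogonal to $m_0$. Let $Y,Y'$ be the projections of $X,X'$. From now on, $V$ and $\Sigma$ denote the projected Gaussian vector and its covariance. Then $Y'\in\operatorname{span}(Y,V)$, and $Y$ is independent of $V$.

Rescale $V$ so that the $r$th largest eigenvalue of $\Sigma$ is $1$. Let $\Pi_1$ project onto the first $r$ eigenvectors and $\Pi_2$ onto the other $p-r$. Put $\Sigma_2=\Pi_2\Sigma\Pi_2\preceq\Pi_2$. Let $\Pi_3$ project onto
$$\{u\in\operatorname{range}\Pi_2:\ T(\Pi_2,u)=T(\Sigma_2,u)=0\},$$
which has codimension at most $r+3$ in $\mathbb R^P$. Define $S=T(\Pi_3\cdot,\Pi_3\cdot,\Pi_3\cdot)$ and $s_0=\|S\|^2$. By (S2),
$$s\ge s_0\ge s-3K(r+3)\ge s/2 .$$

By construction,
$$S(I,u)=T(\Pi_3-\Pi_2,\Pi_3u),\qquad S(\Sigma,u)=T(\Pi_3\Sigma_2\Pi_3-\Sigma_2,\Pi_3u).$$
Since $\Pi_2-\Pi_3$ is a projection of rank at most two, both matrices on the right have norm at most $2\sqrt2$. Hence $|S(I,\cdot)|^2$ and $|S(\Sigma,\cdot)|^2$ are at most $8K$. Assumption 1 and the formula for the variance of a Gaussian quadratic form now give
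$$ES(Y,Y,Y)=s_0,\qquad \operatorname{var}S(Y,Y,Y)\le CK^2s,$$
$$E|S(Y,Y,\cdot)|^2\le8K+Ks,\qquad E|S(V,V,\cdot)|^2\le8K+2s .$$

Set $\Xi=|S(Y,Y,V)|+|S(Y,V,V)|+|S(V,V,V)|$, and recall that $\operatorname{cov}(\Pi_3V)\preceq I$. Using independence for the first two terms and the Gaussian Poincaré inequality for the third, we get
$$E\Xi^2\le CKs. \tag{S3}$$

**Step 2: A typical event.** The vectors $U=\sqrt p\,Y/|Y|$ and $U'=\sqrt p\,Y'/|Y'|$ have the same law, and
$$U'=aU+bV$$
for random scalars $a,b$. Put $\xi=Y^\top V/|V|$ and $\zeta=Y^\top\Pi_1V/|\Pi_1V|$, so that $E\xi^2=E\zeta^2=1$. Let $G$ be the event that
$$|Y|^2,|Y'|^2\in[p/2,2p],\qquad |\Pi_1Y|^2,|\Pi_1Y'|^2\le2r,\qquad |\Pi_1V|^2\ge r/2,$$
$$\xi^2\le p/4,\qquad S(Y,Y,Y)\in[s_0/2,2s_0].$$
The variable $|\Pi_1V|^2$ dominates a $\chi^2_r$ variable. Chebyshev's inequality therefore gives $\operatorname{pr}(G^c)\le C\varepsilon$. Consequently, for any $f$ with values in $[0,6]$,
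$$\big|E[\{f(U')-f(U)\}\mathbf 1_G]\big|\le C\varepsilon. \tag{S4}$$

On $G$ we have $U=\lambda Y$ with $\lambda^2\in[1/2,2]$. Taking components of $U'$ orthogonal to $V$ gives $a^2(p-\lambda^2\xi^2)\le p$. Projecting by $\Pi_1$ gives $|b|\sqrt{r/2}\le2\sqrt r(1+|a|)$. Thus, on $G$,
$$a^2\le2,\qquad (a-1)_+\le2\xi^2/p,\qquad |b|\le7. \tag{S5}$$
Write $m_a=E[|1-a|\mathbf 1_G]$ and $m_b=E[b^2\mathbf 1_G]$.

**Step 3: Noise requires shrinking.** Take $f(u)=\min(|\Pi_1u|^2/r,4)$. On $G$ the truncation is inactive at both $U$ and $U'$, so
$$\begin{aligned}
f(U')-f(U)&=(a^2-1)f(U)+\frac{2ab\lambda\zeta|\Pi_1V|+b^2|\Pi_1V|^2}{r}\\
&\ge \frac{b^2}4-10|1-a|-\frac{8\zeta^2}r .
\end{aligned}$$
By (S4), $m_b\le C(m_a+\varepsilon)$.

**Step 4: Shrinking loses skewness.** Take $f(u)=\min\{S(u,u,u)_+/s_0,6\}$. On $G$ we have $f(U)=S(U,U,U)/s_0\in[1/6,6]$. Expanding $S(U',U',U')$ and using (S5) gives
$$f(U')\le (a_+)^3f(U)+C|b|\Xi/s .$$
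For $-\sqrt2\le a\le1$ we have $1-(a_+)^3\ge|1-a|/3$. For $a>1$ we use (S5). In both cases, on $G$,
$$f(U)-f(U')\ge\frac{|1-a|}{18}-\frac{C\xi^2}p-\frac{C|b|\Xi}s .$$
By (S3), (S4) and Cauchy–Schwarz, $m_a\le C\varepsilon+C\sqrt{\varepsilon m_b}$. Together with Step 3, this yields $m_a\le C\varepsilon$.

**Step 5: The length of the move.** Let $d=|U'-U|$. Then $|b||V|\le d+|1-a|\sqrt p$. On $G$,
$$\frac{d^2}2=(1-a)p-b|V|\lambda\xi\le2|1-a|p+\frac{d^2}4+2\xi^2 .$$
Since $d^2\le4p$ always, $Ed^2\le CP\varepsilon$. Finally,
$$E|X-U|^2=1+E(|Y|-\sqrt p)^2\le1+\frac{\operatorname{var}|Y|^2}p\le1+K\le2P\varepsilon,$$
and the same bound holds for $X'-U'$. Hence $E|X'-X|^2\le CP\varepsilon$. ∎

### S3.2 Corollary 1

Again take $m=0$ and $\Omega=I$. Write $\mathcal D(f)=\frac12E\{f(X')-f(X)\}^2$. For any orthonormal basis $(u_j)$, the functions $f_j(x)=u_j^\top x$ have variance one and satisfy $\sum_j\mathcal D(f_j)=PJ$. The spectral gap is therefore at most $J$.

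For an AGESS kernel, let $(u_j)$ diagonalize $\Gamma$. By Lemma 1, the spectral measure $\varrho_j$ of $f_j$ is supported on $[0,1]$. Jensen's inequality gives
$$u_j^\top\Gamma u_j=\int\frac{1+t}{1-t}\,\varrho_j(dt)\ge\frac1{\mathcal D(f_j)} .$$
The arithmetic-geometric mean inequality then gives $(\det\Gamma)^{-1/P}\le J$.

For the mixing time, note that $1-t^n\le n(1-t)$ on $[-1,1]$. A stationary reversible chain thus has $E|X_n-X_0|^2\le2PnJ$, which is the Markov type inequality of Ball (1992).

Let $A$ be a uniformly random half-space through the origin, and let $\tilde X$ be an independent copy of $X_0$. Then
$$E_A\operatorname{cov}\{\mathbf 1_A(X_0),\mathbf 1_A(X_n)\}=\frac{E\angle(X_0,\tilde X)-E\angle(X_0,X_n)}{2\pi}\ge\frac14-C\sqrt{K/P}-C\sqrt{nJ}.$$
Here we used $\operatorname{pr}(|X_0|^2<P/2)\le4K/P$, the identity $E(X_0^\top\tilde X/|\tilde X|)^2=1$, and $\angle(x,x')\le\pi|x-x'|/|x|$.

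Fix a half-space $A$ whose covariance is at least this average. Replacing $A$ by its complement leaves the covariance unchanged, so assume $\mu(A)\ge1/2$. Then $\mu_0=\mu(\cdot\mid A)\le2\mu$, and $\mu_0H^n(A)-\mu(A)$ equals the covariance divided by $\mu(A)$. At $n=t_{\rm mix}\ge1$, Theorem 1 and (S2) therefore give $1/8\ge1/4-C\sqrt{nK^2/s}$. ∎

### S3.3 Proposition 1

Work in standardized coordinates, so that $L=e^\rho$. Put $X_\theta=X\cos\theta+Z\sin\theta$ and $Z_\theta=\partial_\theta X_\theta$. The law $\gamma\otimes\gamma$ is invariant under $(X,Z)\mapsto(X_\theta,Z_\theta)$. In a stationary step, the probability that the arc $[-\theta_0,\theta_0]$ is not contained in the slice is
$$E_{\gamma\otimes\gamma}\Big[L(X)-\min_{|\theta|\le\theta_0}L(X_\theta)\Big]\le\int_{-\theta_0}^{\theta_0}E_{\gamma\otimes\gamma}|\nabla L(X_\theta)^\top Z_\theta|\,d\theta\le2\theta_0\sqrt{\mathcal I}.$$
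For $\theta_0=1/(8\sqrt{1+\mathcal I})$, this is at most $1/4$. Since $P\ge CK$, Chebyshev's inequality shows that the Gram matrix of $(X,Z)$ dominates $(P/4)I_2$ with probability at least $3/4$.

Suppose both favorable events occur. Every bracket then contains the arc, so the accepted angle lies outside $[-\theta_0/2,\theta_0/2]$ with conditional probability at least $1/2$. In that case $|X_\theta-X|^2\ge(P/4)(2-2\cos\theta)\ge cP\theta_0^2$. ∎

### S3.4 Proposition 2

Put $\sigma_i=2Y_i-1$ and $\psi(t)=\log\cosh(t_+/2)$. The posterior is proportional to $e^{-W}$, where
$$W(\beta)=\frac{|\beta|^2}2-\sum_i\ell(\sigma_i,x_i^\top\beta),\qquad \ell(\sigma,t)=\frac{\sigma t_+}2-\psi(t).$$
The function $\ell$ is $1$-Lipschitz in $t$, and $\psi'$ is $\frac14$-Lipschitz. For one observation, with $t^*=x^\top\beta^*$,
$$E(\sigma\mid x)=2\psi'(t^*),\qquad E\{\ell'(\sigma,t)\mid x\}=\{\psi'(t^*)-\psi'(t)\}\mathbf 1\{t>0\}. \tag{S6}$$

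We regard $\mu$ as the law of $h=\sqrt N(\beta-\beta^*)$. Let $\nu$ be $\mu$ conditioned on $\mathcal B=\{|h|\le R\sqrt D\}$, where $R$ is a large absolute constant. Under Assumption 2, $\delta\sqrt D\to0$ and $D\log N=o(\sqrt N)$. Any polynomial in $N$ is negligible against $e^{cD}$.

**Lemma 2 (Localization).** With probability at least $1-Ce^{-D}$:

1. $\max_i|x_i|\le C\sqrt D$, and the design matrix has operator norm at most $C\sqrt N$.
2. $\int_{\mathcal B^c}(1+|h|^6)\,d\mu\le e^{-D}$.
3. The oscillation of $W$ on $\mathcal B$ is at most $CD$.
4. The law $\nu$ satisfies the conclusions of (F1), and its covariance dominates $cI$.

The same holds with one observation deleted. We call a sample with these properties *regular*.

*Proof.* Item 1 is standard Gaussian concentration. Let $r_0\in(0,1/2)$ be a small constant.

*Near $\beta^*$.* Put $\eta=N^{-1/2}$. Let $k$ be a smooth even probability density supported on $[-1,1]$, and let $k_\eta(t)=k(t/\eta)/\eta$. Define $\tilde W$ by replacing $\ell$ with $\tilde\ell=\ell*k_\eta$. Then
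$$|\tilde\ell-\ell|\le\eta\mathbf 1\{|t|\le\eta\}+\eta^2,\qquad -\tilde\ell''=\psi''*k_\eta-\sigma k_\eta/2 .$$

Fix $|\beta-\beta^*|\le r_0$ and a unit vector $u$. Put $t=x^\top\beta$ and $Q=-\tilde\ell''(\sigma,t)(u^\top x)^2$. Given $t$ with $|t|\le2$, every unit linear form in $x$ is Gaussian with bounded mean and variance.

The term $\psi''*k_\eta$ contributes at most $1/4$ to $EQ$. Restricting to $1\le t\le2$ shows that it contributes at least an absolute constant $c_0>0$. The term $\sigma k_\eta/2$ contributes at most $C(\eta+r_0)$ in absolute value, because $|E(\sigma\mid x)|\le|t|+|x^\top(\beta-\beta^*)|$. Choose $r_0$ so that $c_0/2\le EQ\le1$.

We also have $E|Q|^j\le j!\,C^j\eta^{1-j}$. By (F2), outside an event of probability $Ce^{-cN\eta}$,
$$\Big|\sum_i(Q_i-EQ)\Big|\le c_0N/8,\qquad \#\{i:|x_i^\top\beta|\le2\eta\}\le CN\eta .$$
Take a union bound over an $N^{-3}$-net of pairs $(\beta,u)$, which has $e^{O(D\log N)}$ points. Item 1 and $|\tilde\ell'''|\le CN$ control the error between net points. We obtain
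$$cNI\preceq\nabla_\beta^2\tilde W\preceq CNI,\qquad |W-\tilde W|\le C\qquad\text{for }|\beta-\beta^*|\le r_0. \tag{S7}$$

By (S6), $|E\{\tilde\ell'(\sigma,t^*)\mid x\}|\le\eta$. Applying (F2) on a $\frac12$-net of the unit sphere gives $|\nabla_\beta\tilde W(\beta^*)|\le C\sqrt{ND}$ with probability at least $1-e^{-D}$. Therefore
$$c|h|^2-CD\le W(\beta)-W(\beta^*)\le C|h|^2+CD\qquad\text{for }|h|\le r_0\sqrt N. \tag{S8}$$
This proves item 3. Integrating (S8), and comparing with the integral over $|h|\le\sqrt D$, shows that the region $R\sqrt D<|h|\le r_0\sqrt N$ contributes at most $e^{-2D}$ to item 2 when $R$ is large.

*Far from $\beta^*$.* Let $p_\beta=\Phi((x^\top\beta)_+)$. The Hellinger affinity of one observation is at most $1-\frac12E(p_\beta-p_{\beta^*})^2$. By rotational invariance, this expectation can be computed in two dimensions. It is continuous and vanishes only at $\beta^*$. It stays bounded away from zero as $|\beta|\to\infty$, because $p_\beta$ then approaches $\{1/2,1\}$ in probability. It is thus at least $c$ whenever $|\beta-\beta^*|\ge r_0$.

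By Markov's inequality, the likelihood ratio of such a $\beta$ to $\beta^*$ is at most $e^{-cN}$ outside an event of probability $e^{-cN}$. The log-likelihood is $CN\sqrt D$-Lipschitz, so an $N^{-2}$-net makes this bound uniform over $|\beta|\le N$. For $|\beta|>N$, the ratio is at most $e^{CN\sqrt D}$, while the prior integral of $1+|h|^6$ is at most $e^{-N^2/4}$.

The prior integral of the likelihood ratio is at least $e^{-CD\log N}$, as one sees from the ball of radius $N^{-2}$ around $\beta^*$. The far region therefore contributes at most $e^{-cN}$, which completes item 2.

*Item 4.* By (S7), (F1) applies to $\nu$. Also by (S7), the density $f$ of $\mu$ satisfies $f(h+u)f(h-u)\ge cf(h)^2$ for $h\in\mathcal B$ and $|u|=1$. Thus $f(h+u)+f(h-u)\ge cf(h)$. For any slab $A=\{|u^\top h-a|<1/2\}$, integration gives $\mu(A^c)\ge c\mu(A\cap\mathcal B)$. Hence $\nu(A^c)\ge c$, and so $\operatorname{var}_\nu(u^\top h)\ge c$.

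The same proof applies to $N-1$ observations. ∎

Let $\kappa$ be the third central moment tensor of $\nu$. For every sample, $\|\kappa\|\le CD^{3/2}$. For a regular sample, the moments of $\mu$ and $\nu$ up to order six differ by at most $e^{-D}$ times a polynomial in $D$. Applying (S1) to $\nu$, we conclude that
$$cI\preceq\operatorname{cov}_\mu(h)\preceq CI,\qquad \text{Assumption 1 holds with }K\le C,\qquad s(\mu)\ge c\|\kappa\|^2-1. \tag{S9}$$

We next determine how $\kappa$ responds to one observation.

**Lemma 3 (Perturbation).** Let $\pi$ be a law on $\mathcal B$ with Poincaré constant at most $C$ and covariance $\Omega_\pi$. Put $\bar h=h-E_\pi h$ and $p_B=B(\bar h,\bar h,\bar h)-3B(\Omega_\pi,\bar h)$. If $g$ is $C\delta$-Lipschitz and $\pi_g\propto e^g\pi$, then every symmetric $B$ satisfies
$$\big|\langle B,\kappa(\pi_g)-\kappa(\pi)\rangle-\operatorname{cov}_\pi(g,p_B)\big|\le C\delta^2\|B\| .$$

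*Proof.* Center $g$, so that $|g|\le C\delta\sqrt D\le1$. The Poincaré inequality, applied to $g$ and $g^2$, gives $Eg^2\le C\delta^2$ and $Eg^4\le C\delta^4$. Hence $w=d\pi_g/d\pi-1$ satisfies $\|w-g\|_{L^2(\pi)}\le C\delta^2$.

Put $d=E[w\bar h]$ and $M=E[w\bar h\bar h^\top]$. By (S1) and duality, $|d|+\|M\|\le C\delta$. Expanding $E[(1+w)(\bar h-d)^{\otimes3}]$ gives
$$\langle B,\kappa(\pi_g)-\kappa(\pi)\rangle=\operatorname{cov}(w,p_B)-3B(M,d)+2B(d,d,d).$$
The claim follows because $\operatorname{var}p_B\le C\|B\|^2$. ∎

**Lemma 4 (Mean).** $E\|\kappa\|^2\ge c\Lambda$.

*Proof.* We correlate $\kappa$ with the observations just on the flat side of the kink, whose responses are fair coin flips.

Write $x_i=t_i\beta^*+z_i$, where $z_i$ is standard Gaussian on $(\beta^*)^\perp$ and independent of $(t_i,\sigma_i)$. Let $\mathsf H(z)$ be the third Hermite tensor on this hyperplane. It satisfies
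$$E[\mathsf H(z)f(z)]=\nabla_a^3Ef(z+a)\big|_{a=0},\qquad E\|\mathsf H(z)\|^2\le CD^3 .$$
The tensors $B_i=\sigma_i\mathbf 1\{-\delta\le t_i\le0\}\mathsf H(z_i)$ are independent and centered, so
$$E\Big\|\sum_iB_i\Big\|^2\le CN\delta D^3. \tag{S10}$$

Let $\pi$ be the version of $\nu$ without observation $N$. By symmetry and independence,
$$E\Big\langle\sum_iB_i,\kappa\Big\rangle=N\,E\langle B_N,\kappa-\kappa(\pi)\rangle .$$
Condition on a regular sample of the first $N-1$ observations. When $|x_N|\le C\sqrt D$, Lemma 3 applies with $g(h)=\ell(\sigma_N,x_N^\top\beta)$. Its error contributes at most
$$C\delta^2E\|B_N\|\le C\delta^3D^{3/2}=C\delta D^{5/2}/N .$$
The excluded events have probability at most $Ce^{-D}$, and all quantities involved have second moments polynomial in $D$. These events therefore contribute $O(e^{-D/4})$. It remains to bound $E\operatorname{cov}_\pi(g,p_{B_N})$ from below.

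Fix $h\in\mathcal B$ and let $v$ be its projection onto $(\beta^*)^\perp$, which is nonzero for almost every $h$. Then
$$x_N^\top\beta=\lambda t_N+z_N^\top v/\sqrt N,\qquad \lambda=1+h^\top\beta^*/\sqrt N\in[1/2,2].$$
Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density, with $\tau=|v|/\sqrt N\le R\delta$. Given $t_N\le0$, averaging $\sigma_Ng(h)$ over the sign gives $(x_N^\top\beta)_+/2$. The convolution of $t\mapsto t_+$ with $\varphi_\tau$ has third derivative $\varphi_\tau'$. Therefore
$$E[g(h)B_N]=\omega(h)\,v^{\otimes3},\qquad \omega(h)=\frac1{2N^{3/2}}\int_{-\delta}^0\varphi_\tau'(\lambda t)\varphi_1(t)\,dt .$$
The integrand is nonnegative. The integral is comparable to $\varphi_\tau(0)-\varphi_\tau(\lambda\delta)$, and hence to $1/\tau$, because $\lambda\delta/\tau\ge1/(2R)$. Thus
$$\frac{c}{N|v|}\le\omega(h)\le\frac{C}{N|v|}.$$

Since $p_B-E_\pi p_B$ is linear in $B$, Fubini's theorem gives
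$$E\operatorname{cov}_\pi(g,p_{B_N})=\int\omega(h)\Big\{(v^\top\bar h)^3-3(v^\top\Omega_\pi v)(v^\top\bar h)-\kappa(\pi)(v,v,v)\Big\}\,\pi(dh).$$
We have $|v|,|\bar h|\le C\sqrt D$, and (S1) gives $|\kappa(\pi)(v,v,v)|\le C|v|^3$. The last two terms therefore contribute $O(D^{3/2}/N)$.

By item 4 of Lemma 2, $v^\top\bar h$ has mean at least $cD$ and variance at most $CD$ under $\pi$. Outside a set of measure $C/D$, the first term $\omega(h)(v^\top\bar h)^3$ is thus at least $cD^{5/2}/N$. Its absolute value is everywhere at most $CD^{5/2}/N$.

Combining these estimates gives $E\langle\sum_iB_i,\kappa\rangle\ge cD^{5/2}$. By (S10) and Cauchy–Schwarz,
$$E\|\kappa\|^2\ge\frac{cD^5}{N\delta D^3}=c\Lambda .\qquad∎$$

**Lemma 5 (Concentration).** $\operatorname{var}\|\kappa\|\le C$.

*Proof.* Take an independent second sample $(x_i',\sigma_i')$, and suppose that both samples are regular. Replacing observation $i$ tilts $\nu$ by
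$$g_i=\ell(\sigma_i',x_i'^\top\beta)-\ell(\sigma_i,x_i^\top\beta).$$
Let $\kappa^{(i)}$ be the resulting tensor. Choose a symmetric $B$ of norm one with $\langle B,\kappa\rangle=\|\kappa\|$. By Lemma 3,
$$\|\kappa\|-\|\kappa^{(i)}\|\le\langle B,\kappa-\kappa^{(i)}\rangle\le|\operatorname{cov}_\nu(g_i,p_B)|+C\delta^2 .$$

For any unit vector $a\in\mathbb R^N$, the operator norm bounds on the two designs show that $\sum_ia_ig_i$ is $C$-Lipschitz in $h$. Its covariance with $p_B$ is thus at most $C$. By duality, $\sum_i\operatorname{cov}_\nu(g_i,p_B)^2\le C$. Also $N\delta^4=D^2/N\le1$.

Now apply (F3). Irregular samples contribute at most $CND^3e^{-D}$. ∎

Lemmas 4 and 5, Chebyshev's inequality and (S9) give $s(\mu)\ge c\Lambda$ with probability at least $1-C/\Lambda$. Here we may assume that $\Lambda$ exceeds a large constant, since the claim is otherwise empty. The next lemma completes the proof of Proposition 2.

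**Lemma 6 (Score).** With probability at least $1-Ce^{-D}$, we have $\mathcal I(\mu)\le C\Lambda$. On the same event, for each fixed $\epsilon>0$ and all large $D$,
$$E_\mu\big(|\nabla\rho|-C_\epsilon\sqrt{1+\Lambda}\big)_+\le\epsilon ,$$
where $C_\epsilon\ge1$ depends only on $\epsilon$.

*Proof.* Put
$$G(h)=-\nabla_hW,\qquad F=E[\psi''(t^*)xx^\top]+I/N,\qquad \Delta(h)=G(h)-G(0)+Fh .$$
Fix $h\in\mathcal B$ and a unit vector $u$. Let $t=x^\top\beta$ and $A=\{tt^*\le0\}$, so that $\operatorname{pr}(A)\le C\delta$. The event $A$ depends only on the direction of a two-dimensional projection of $x$. Given $A$, both $u^\top x$ and $(t-t^*)/\delta$ therefore have uniformly sub-Gaussian tails.

Let $Q=\{\ell'(\sigma,t)-\ell'(\sigma,t^*)\}u^\top x$. The factor in braces is at most $\mathbf 1_A+|t-t^*|$ in absolute value, so $E|Q|^j\le j!\,C^j\delta$. By (S6),
$$\big|EQ+E[\psi''(t^*)(t-t^*)u^\top x]\big|\le CE\big[\{(t-t^*)^2+|t-t^*|\mathbf 1_A\}|u^\top x|\big]\le C\delta^2 .$$
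Apply (F2) on a $\frac12$-net of vectors $u$. For any constant $C_1$, there is $C_2$ such that
$$|\Delta(h)|\le C_2(\sqrt{D\delta}+\sqrt N\delta^2)\le2C_2\sqrt\Lambda$$
outside an event of probability $e^{-C_1D}$.

By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-D}$ this bound fails on at most a fraction $e^{-(C_1-1)D}$ of the volume of $\mathcal B$. For large $C_1$ and a regular sample, item 3 of Lemma 2 shows that this set has posterior mass at most $e^{-D}$. Everywhere, $|\Delta(h)|\le C\sqrt{ND}+C|h|$. With item 2, we obtain
$$E_\mu(|\Delta|-C\sqrt\Lambda)_+^2\le e^{-D/2},\qquad E_\mu|\Delta|^2\le C\Lambda. \tag{S11}$$

Let $m$ and $\Omega$ be the mean and covariance of $h$ under $\mu$. Integration by parts shows that $-\Omega^{-1}(h-m)$ is the $L^2(\mu)$ projection of $G$ onto affine functions. The corresponding projection of $\Delta$ is
$$\Delta_0(h)=-\Omega^{-1}(h-m)-G(0)+Fh ,$$
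and $\nabla\rho=\Omega^{1/2}(\Delta-\Delta_0)$. By (S9) and (S11), $\mathcal I(\mu)\le C\Lambda$.

The map $\Delta_0$ is $C$-Lipschitz and $E_\mu|\Delta_0|^2\le C\Lambda$. Under $\nu$, its norm therefore has mean at most $C\sqrt\Lambda$ and variance at most $C$. Hence $E_\nu(|\Delta_0|-C\sqrt\Lambda-w)_+\le C/w$ for $w>0$. Taking $w=C/\epsilon$ and using (S11) and item 2 proves the second claim. ∎

### S3.5 Theorem 2

Part (a) follows from Proposition 2, Theorem 1 and Corollary 1. The bound on $J(H_\star)$ follows from Propositions 1 and 2. For the mixing time of $H_\star$, we use a conductance argument in the standardized coordinates of Section S3.3. By (S9), the conclusions of (F1) hold for $\nu$ in these coordinates.

Fix a small constant $\epsilon>0$. Put $M=C_\epsilon\sqrt{1+\Lambda}$, and define $\theta$ by
$$\frac1{20\theta}=M\sqrt{2\log(M/\epsilon)} .$$
Given $X$, the variable $\nabla\rho(X)^\top Z$ is centered Gaussian with variance $|\nabla\rho(X)|^2$. Lemma 6 thus gives
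$$E_{\mu\otimes\gamma}\Big(|\nabla\rho(X)^\top Z|-\frac1{20\theta}\Big)_+\le2\epsilon. \tag{S12}$$

**Step 1: A local move.** Let $H_\theta$ be the sub-Markov kernel that draws $Z$ and the threshold as in ESS. It moves to $X_\theta$ if the arc $[0,\theta]$ lies in the slice, and is killed otherwise. Then
$$H_\theta(x,\cdot)\le\mathcal N(x\cos\theta,\sin^2\theta\,I).$$
The measure $\mu(dx)H_\theta(x,dx')$ is symmetric. Indeed, it is the law of $(X,X_\theta)$ under $\gamma\otimes\gamma$, weighted by $\min_{0\le t\le\theta}L(X_t)$.

Let $\mathcal A$ be the event that $|\rho(X_t)-\rho(X)|$ reaches $1/10$ for some $t\le\theta$. Integrating up to the first such time shows that
$$L(X)\mathbf 1_{\mathcal A}\le20e^{1/10}\int_0^\theta L(X_t)\Big(|\nabla\rho(X_t)^\top Z_t|-\frac1{20\theta}\Big)_+dt .$$
By rotational invariance and (S12), $(\mu\otimes\gamma)(\mathcal A)\le C\epsilon\theta$. Call $x$ *good* if $\operatorname{pr}(\mathcal A\mid X=x)\le1/10$. The remaining points have $\mu$-measure at most $C\epsilon\theta$. At a good point, $H_\theta$ has mass at least $0.9e^{-1/10}>4/5$.

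**Step 2: Its flow.** Let $1/128<\mu(A)\le1/2$, and put $\Psi=\int_AH_\theta(x,A^c)\,d\mu$. Let $A_1$ be the set of good points of $A$ with $H_\theta(x,A^c)<1/10$. Let $A_2$ be the set of good points of $A^c$ with $H_\theta(x,A)<1/10$. By symmetry, the rest of the space, $A_3$, satisfies
$$\mu(A_3)\le20\Psi+C\epsilon\theta .$$

The dominating Gaussians at a point of $A_1$ and a point of $A_2$ differ by at least $2/5$ in total variation. Hence $\operatorname{dist}(A_1,A_2)\ge c\theta$.

If $\mu(A_3)\le\mu(A)/2$, then $\mu(A_1)\ge\mu(A)/2$ and $\mu(A_2)\ge1/4$. Since $\|\mu-\nu\|_{TV}\le e^{-D}=o(\theta)$, (F1) gives $\mu(A_3)\ge c\theta\mu(A)$. This inequality also holds if $\mu(A_3)>\mu(A)/2$. Choosing $\epsilon$ small enough, we obtain $\Psi\ge c\theta\mu(A)$.

**Step 3: Comparison with ESS.** Regard $f=\mathbf 1_A$ as a function of the angle, and let $\mathcal C$ be the component of the slice that contains the old angle $\alpha$. By Lemma 1 and the law of total variance,
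$$\int_AH_\star(x,A^c)\,d\mu=\mathcal D(f)\ge E\operatorname{var}_{\mathcal C}f ,$$
where the variance is taken under the uniform law on $\mathcal C$. Subtracting the mean on $\mathcal C$ and using translation invariance gives
$$2\Psi=E\big[\{f(\alpha+\theta)-f(\alpha)\}^2\mathbf 1\{[\alpha,\alpha+\theta]\subset\mathcal C\}\big]\le4E\operatorname{var}_{\mathcal C}f .$$
The flow of $H_\star$ out of $A$ is therefore at least $c\theta\mu(A)$.

By (F4), the lazy kernel $\bar H=(I+H_\star)/2$ comes within $1/32$ of $\mu$ in $n=\lceil C\theta^{-2}\rceil$ steps, from any $\mu_0\le2\mu$. Put $f_0=d\mu_0/d\mu-1$, so that $|f_0|\le1$. Since $H_\star$ is positive semidefinite,
$$2\|\mu_0H_\star^n-\mu\|_{TV}\le\|H_\star^nf_0\|_{L^2(\mu)}\le\|\bar H^nf_0\|_{L^2(\mu)}\le\|\bar H^nf_0\|_{L^1(\mu)}^{1/2}\le\frac14 .$$
Thus $t_{\rm mix}(H_\star)\le C\theta^{-2}\le C(1+\Lambda)\log(2+\Lambda)$. ∎
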